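# Come Closer, Diffuse No Faster: Worst-Case Limits of Warm-Started Diffusion Sampling with Approximate Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to accelerate a diffusion model is to start from a good estimate of the image instead of from noise. Chung, Sim and Ye argued that the number of steps then falls with the squared error $\varepsilon_0$ of the estimate. We study how far this principle extends in the worst case. The data distribution is arbitrary on $[-1,1]^n$, and its scores are available with $L^2$ error $\delta=n^{-\alpha}$ for a fixed $\alpha>0$. The task is to sample the distribution, smoothed by unit Gaussian noise, to total variation $1/10$. From pure noise, this is known to take $\widetilde\Theta(\sqrt n+n\delta^2)$ score evaluations. We prove that every algorithm still needs that many, up to logarithms, when its initial estimate differs from a perfect sample in only $O(\log n)$ pixels and has density at most twice that of the data. For $\alpha<1/4$, the order $\log n$ is optimal: if $\varepsilon_0$ is a sufficiently small multiple of $\log n$, a corrector-based sampler saves a polynomial factor on every distribution in the class.

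## 1. Introduction

Diffusion models [3, 4] produce an image through many evaluations of a score network. Come-Closer-Diffuse-Faster (CCDF) [1], like SDEdit [2], avoids most of them. It adds moderate noise to an initial estimate and runs only the last part of the reverse process. Theorem 2 of [1] supports this shortcut and asserts that the required number of steps decreases with the initial error $\varepsilon_0$.

That analysis identifies the network with the score of the Gaussian kernel around one fixed image [1, Lemma A.1]. The identification is exact when the data distribution is a point mass. It leaves open whether a good initial estimate speeds up sampling from a general distribution, with CCDF or with any other method.

The cost of starting from noise is now known. Xun and Price [5] proved a lower bound of $\widetilde\Omega(\sqrt n)$ evaluations. Chen et al. [6] and Wang and Zhang [7] determined the cost to be $\widetilde\Theta(\sqrt n+n\delta^2)$ for inverse-polynomial score error $\delta$. Their hard distributions are random codebooks, and the difficulty is to find a codeword. An initial estimate supplies one, so these arguments do not cover warm starts.

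We show that the full cost remains even when the estimate is almost perfect. In our example, it is a valid image in which one underlying bit is stuck, affecting $O(\log n)$ pixels. The solver does not know which bit is stuck. It must either move many bits, which a system of checks makes slow, or discard the estimate and start again.

We also show that a smaller error does help when $\delta=n^{-\alpha}$ with $\alpha<1/4$. In this range, a polynomial worst-case speedup is available up to errors of order $\log n$, and no further (Table 1).

| Initial squared error | Worst-case evaluations | Source |
|---|---|---|
| no estimate | $\widetilde\Theta(n^{1-2\alpha})$ | [6, 7] |
| $\varepsilon_0\ge C_0\log n$ | $\widetilde\Theta(n^{1-2\alpha})$ | Theorem 1 and [6, 7] |
| $\varepsilon_0=o(\log n)$ | at most $n^{3/4-\alpha+o(1)}$ | Theorem 2 |

*Table 1. Cost of one sample when $\delta=n^{-\alpha}$ and $0<\alpha<1/4$.*

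## 2. Background

### 2.1. Score-based Diffusion Models

Let $p$ be a distribution on $[-1,1]^n$, let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and put $p_\sigma=p*\varphi_\sigma$. Throughout, $Z$ is a standard Gaussian vector. The score is equivalent to the denoiser
$$
D_p(x,\sigma)=\mathbb E[X\mid X+\sigma Z=x]=x+\sigma^2\nabla\log p_\sigma(x),\qquad X\sim p .
$$
The final noise level is $1$, so the target is $p_1$. A Borel map $\widehat D$ is a *$\delta$-accurate oracle* for $p$ if
$$
\mathbb E_{x\sim p_\sigma}\|\widehat D(x,\sigma)-D_p(x,\sigma)\|^2\le\delta^2\sigma^2\qquad\text{for all }\sigma\ge1. \tag{1}
$$
This is the accuracy condition of [6]. For upper bounds only, we use the following result.

**Theorem 0** ([7, Theorem 2.2], with cube radius $3$, final variance $1$ and tolerance $0.1$). *For large $n$, there is a geometric grid of variances $1=w_1<w_2<\cdots$, with ratio at most $2$ and last term polynomial in $n$, with the following property. For every $B\in[\sqrt n,n]$, some sampler makes $O(B\log^{39}n)$ queries to estimated scores on the grid, and for every $p$ on $[-3,3]^n$ its output law $\hat p$ satisfies*
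$$
\mathrm{KL}(p_1\|\hat p)\le\frac1{400}+\frac{Cn}{B}\sum_i(w_{i+1}-w_i)e_i^2 .
$$
*Here $e_i^2$ is the mean squared score error under $p_{\sqrt{w_i}}$. The sampler need not know these errors.*

Under (1), the sum is $O(\delta^2\log n)$. Hence $\widetilde O(\sqrt n+n\delta^2)$ queries suffice for $\delta=n^{-\alpha}$ without an initial estimate.

### 2.2. Solvers with an Initial Estimate

An initial law $q$ has *error at most $\varepsilon_0$* if $x_0\sim q$ can be coupled to a clean image $\tilde x_0\sim p$ so that
$$
\|x_0-\tilde x_0\|^2\le\varepsilon_0\quad\text{almost surely}. \tag{2}
$$
An *$N$-query solver* receives $x_0$ and the parameters $n,\delta,\varepsilon_0$. It evaluates $\widehat D$ at most $N$ times, at adaptively chosen points and levels $\sigma\ge1$, and returns an image. Randomness and other computation are free.

Let $Q(n,\delta,\varepsilon_0)$ be the least $N$ for which one solver has output law within total variation (TV) distance $1/10$ of $p_1$, for all $p,\widehat D,q$ satisfying (1) and (2).

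In an inverse problem, $p$ plays the role of the posterior, so this model grants the solver the conditional scores. Its lower bounds also apply to solvers that combine unconditional scores with data consistency steps, as CCDF does. To see this, take an inpainting problem whose observed pixels are uniform signs, independent of the $n$ masked pixels. The posterior of the masked pixels is $p$, and one call to $\widehat D$ implements an accurate unconditional denoiser.

## 3. Main Contribution

### 3.1. No Shortcut above Logarithmic Error

**Theorem 1 (No shortcut).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $0<\delta\le1$, $\varepsilon_0>0$ and $K=\log(n/\delta)$, and suppose that*
$$
1\le N\le c\,\min\Big\{\sqrt{n/K}+n\delta^2,\ \ \frac n{K^2},\ \ \frac{e^{c\varepsilon_0}}{K^2}\Big\}. \tag{3}
$$
*For every $N$-query solver there are a distribution $p$ on $\{\pm1\}^n$, a $\delta$-accurate oracle and an initial law $q$ such that:*

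1. *$q\le2p$, and $q$ can be coupled to $p$ so that the two images differ in at most $\varepsilon_0/4$ pixels;*
2. *the output law is at TV distance more than $1/5$ from $p_1$.*

*This holds even if the solver receives $n^{10}$ independent draws from $q$.*

The last term of (3) is irrelevant once $\varepsilon_0\ge C_0\log n$, where $C_0=1/c$. This constant does not depend on the score accuracy. For example, if $\delta=\exp(-n^a)$ with $0<a\le1/3$, the same $O(\log n)$ pixels force $\Omega(n^{(1-a)/2})$ queries.

Rescaling the instance gives the same lower bound at every final noise level $\sigma_{\min}\le1$, with $\varepsilon_0/\sigma_{\min}^2$ in place of $\varepsilon_0$.

### 3.2. A Shortcut below Logarithmic Error

The following variant of CCDF has a parameter $\kappa\in(0,1]$. The other parameters are given in Supplementary Section C.

**Algorithm 1.**

1. *Forward diffusion.* Draw $t$ uniformly from $[1,1+\kappa]$ and set $x=x_0+\sqrt t\,Z$.
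2. *Corrector.* Run discretized underdamped Langevin dynamics, with the estimated score at variance $t$, for a uniformly random duration.
3. *Reverse diffusion.* Descend from variance $t$ to variance $1$.

**Theorem 2 (Shortcut).** *If $n$ is sufficiently large and $\delta\le10^{-4}e^{-2\varepsilon_0}$, then*
$$
Q(n,\delta,\varepsilon_0)\le Ce^{4\varepsilon_0}\min\big\{n^{3/4},\ (\sqrt n+n^{3/4}\delta)\log^{39}n\big\}.
$$

The first bound uses ordinary Euler steps in stage 3, and the second uses Theorem 0. Neither assumes log-concavity, a functional inequality or a Lipschitz bound on the scores.

**Corollary 1 (Threshold).** *Fix $\alpha>0$, let $\delta=n^{-\alpha}$, and let $n$ be large.*

1. *If $\varepsilon_0\ge C_0\log n$, then $Q(n,\delta,\varepsilon_0)=\widetilde\Theta(\sqrt n+n^{1-2\alpha})$, as without an initial estimate.*
2. *If $\alpha<1/4$, there is $c_\alpha>0$ such that $Q(n,\delta,\varepsilon_0)\le n^{1-2\alpha-c_\alpha}$ whenever $\varepsilon_0\le c_\alpha\log n$.*

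Part 1 combines Theorems 0 and 1. Part 2 follows from Theorem 2 by taking $2c_\alpha<\alpha$ and $5c_\alpha<1/4-\alpha$. Theorems 1 and 2 are proved in the Supplementary Material.

## 4. The Hard Instance

An image consists of a label, a string of bits, checks on those bits, and a payload. The checks make it slow to change many bits under a fixed label. The payload makes it slow to change the label.

**Parameters.** Assume (3). Put $d=\lfloor n/4\rfloor$, $\eta=e^{-4K}$, and
$$
k=\Big\lfloor\min\Big\{\frac{c_1n}{\log n},e^{c_1\varepsilon_0}\Big\}\Big\rfloor,\qquad m=\lceil512K\rceil,\qquad r=\Big\lceil\frac{4K}{\log k}\Big\rceil,
$$
$$
\rho=\lceil6400\log k\rceil,\qquad g=\lceil2\log_2k\rceil .
$$
Choose the absolute constant $c_1$ small, and then $c$ much smaller. Condition (3) gives $K\le\sqrt n$, $k\ge3$ and $k\log k\ge c_2NK^2/c$, where $c_2>0$ depends only on $c_1$. Consequently, for large $n$,
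$$
k\rho+9000m\le \frac n2,\quad \rho+9000g\le\frac{\varepsilon_0}4,\quad e^{4K}\le k^r\le e^{5K},\quad 3rm(N+1)\le\frac k{200}. \tag{4}
$$
Asymptotic notation in this construction is uniform in the parameters. In particular, every $e^{-\Omega(n)}$ term is eventually smaller than $\eta$.

**Labels.** Fix a set $\mathcal L\subset\{\pm1\}^d$ of size $M=\lceil e^{d/256}\rceil$ with pairwise Hamming distances $d_H\ge d/4$. It can be chosen greedily, since a ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube.

**Checks.** Fix sets $S_1,\dots,S_m\subset[k]$ such that each $j\in[k]$ lies in between $1$ and $g$ of them, and
$$
\Big|[k]\setminus\bigcup_{i\notin I}S_i\Big|\le m\qquad\text{whenever }I\subset[m],\ |I|\le m/2. \tag{5}
$$
To obtain them, let each $j$ join $g$ independent uniformly chosen sets. For fixed $I$, all choices of $j$ lie in $I$ with probability at most $k^{-2}$. Thus (5) fails with probability at most $2^mk^mk^{-2m}<1$.

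For every label $\ell$ and every $i$, draw an independent uniformly random table $f_i^\ell:\{\pm1\}^{S_i}\to\{\pm1\}$. For $b\in\{\pm1\}^k$, write $f^\ell(b)=(f_i^\ell(b_{S_i}))_{i\le m}$.

The *head* $H(\ell,b)\in\{\pm1\}^{n-d}$ consists of $\ell$, then $\rho$ copies of $b$, then $9000$ copies of $f^\ell(b)$, padded with ones.

**Payloads.** Let $\nu$ be uniform on $\{\pm1\}^d$. The next lemma puts the constructions of [5, 6, 7] in the form we need. It provides a distribution with an accurate denoiser that rarely gives an answer different from $D_\nu$.

**Lemma 1.** *There is a random triple $(\mu,O,G)$, consisting of a distribution on $\{\pm1\}^d$, a map $O:\mathbb R^d\times[1,4]\to[-1,1]^d$ and a set $G\subset\mathbb R^d$, with these properties.*

- *(P1) $\mathbb E\|\mu-\nu\|_{(4)}\le e^{-\Omega(n)}$, in the norm defined in Section A.*
- *(P2) Always $\mu_1(G)\ge0.49$. For each fixed $x$, $\Pr(x\in G)\le e^{-\Omega(n)}$.*
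- *(P3) For each fixed $(x,\sigma)$, $\Pr(O(x,\sigma)\ne D_\nu(x,\sigma))\le\beta:=C/(\sqrt{n/K}+n\delta^2)$.*
- *(P4) Let $e(\sigma)=\mathbb E_{\mu_\sigma}\|O-D_\mu\|^2$. With probability $1-o(1)$, the average of $e(\sigma)$ over $M$ independent triples is at most $\delta^2/2$ for all $\sigma\in[1,4]$.*

Draw an independent triple $(\mu^\ell,O^\ell,G^\ell)$ for each label.

**Data and initial estimate.** Let $p$ be the law of $(H(\ell,b),\xi)$, where $\ell$ and $b$ are independent and uniform and $\xi\sim\mu^\ell$.

For each label, draw an independent uniform pair $(j_\ell,s_\ell)\in[k]\times\{\pm1\}$. The initial estimate is obtained by setting $b_{j_\ell}=s_\ell$ and recomputing the checks. This changes at most $\rho+9000g\le\varepsilon_0/4$ pixels. Its law $q$ is $p$ conditioned on an event of probability $1/2$, so $q\le2p$. This proves part 1 of Theorem 1.

**Oracle.** Split a point as $x=(x',x'')$, with head $x'$ and payload $x''$. Let $\hat\ell(x)$ be the label nearest to the label block. Decode each bit and each check by the sign of the sum of its copies, obtaining $\hat b(x)$ and $\hat f(x)$. Ties are broken by a fixed rule. Call $(\ell,b)$ *compatible* with $x$ if
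$$
d_H(b,\hat b(x))<r\qquad\text{and}\qquad d_H(f^\ell(b),\hat f(x))\le m/8 .
$$
Let $P$ be the law of the head, and let $\bar P$ be its expectation over the tables. The oracle has two parts.

- *Head.* For $\sigma\ge40$, return $D_{\bar P}(x',\sigma)$. For $\sigma<40$, return the average of $H(\ell,b)$ over compatible pairs, with weights proportional to $\varphi_\sigma(x'-H(\ell,b))$. Return $0$ if there are no such pairs.
- *Payload.* For $\sigma\ge4$, return $D_\nu(x'',\sigma)$. For $\sigma<4$, return $O^{\hat\ell(x)}(x'',\sigma)$.

## 5. Discussion

The payloads are not new. The codebook of hidden size is due to Xun and Price [5]. The mixture of codebooks with a likelihood cutoff is due to [6, 7]. Kou and Wang [8] use consistency tests between blocks to bound the number of parallel rounds. Our additions are the labels and locally changing checks, which make the cold-start difficulty unavoidable for a solver that already holds a valid, almost correctly distributed image. The layout of the checks follows the idea of expander codes [15].

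The closest warm-start lower bounds we know concern a first-order oracle for the target alone. Zhou and Suzuki [9] hide a bias in an initializer with bounded density ratio and obtain $\exp(c(\log n)^{1/3})$ queries for strongly log-concave targets. The paper [10] uses that idea with many initial draws. Theorem 1 allows scores at all noise levels above the final one, imposes both a density bound and pixelwise closeness, and recovers the cold-start complexity at inverse-polynomial accuracy. It also differs from the hardness of posterior sampling in [17], which concerns obtaining posterior samples from unconditional scores.

Underdamped correctors were used to convert Wasserstein error into TV error in [11]. That bound is useful when the score is $L$-Lipschitz and the distance is below $L^{-1/2}$. Here $L$ can be of order $n$, and the distance can exceed $1$. We use the test-function method of hypocoercivity [14, 18], with an explicit transport field whose regularity comes from the random noise level.

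### 5.1. Limitations

These are worst-case results with large constants. They do not contradict the speedups measured in [1], whose theorem also uses squared error instead of TV. The lower bound uses the freedom in (1) to answer poorly at atypical points, and it does not cover scores known to be exact.

Our initial estimate is random, like the output of a generator or a rough image supplied for editing. A deterministic estimate satisfying (2) would confine all of $p$ to a small ball, and the hard instance is not of that kind. Theorem 2 needs scores of the target itself, so it is not a guarantee for projection-based conditioning.

We do not determine $Q$ below the threshold. For $\alpha\ge1/4$, we do not know whether a large constant error allows polynomially fewer than $\sqrt n$ queries.

## 6. Conclusion

With inverse-polynomial $L^2$ score accuracy, repairing $O(\log n)$ pixels of a sample can cost as much as generating a sample from noise, up to logarithms. When $\delta=n^{-\alpha}$ with $\alpha<1/4$, sufficiently small logarithmic errors do give a polynomial speedup. A guarantee of polynomial acceleration from larger errors must use more than the distance and density ratio between the estimate and the data.

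# Supplementary Material

## A. Mathematical Preliminaries

For a finite signed measure $\lambda$ on $[-1,1]^a$, put $\xi_0=1$ and define
$$
\|\lambda\|_{(\sigma)}=\sum_{i=0}^a\int|F_i(x)|\,dx,\qquad F_i(x)=\int\xi_i\,\varphi_\sigma(x-\xi)\,d\lambda(\xi).
$$
This norm is nonincreasing in $\sigma$, because Gaussian convolution contracts $L^1$.

**Lemma A.1.** *For distributions $\mu,\mu'$ on $[-1,1]^a$,*
$$
\mathbb E_{\mu_\sigma}\|D_\mu-D_{\mu'}\|^2\le2a\|\mu-\mu'\|_{(\sigma)} .
$$

*Proof.* With $\lambda=\mu-\mu'$, we have $\mu_\sigma(D_\mu-D_{\mu'})_i=F_i-(D_{\mu'})_iF_0$. Both denoisers take values in $[-1,1]^a$, so $\mu_\sigma(D_\mu-D_{\mu'})_i^2\le2(|F_i|+|F_0|)$. Sum over $i$ and integrate. ∎

The next lemma is the standard soft covering argument [16].

**Lemma A.2.** *Let $\mu$ be the average of $M'$ independent random distributions on $[-1,1]^a$. Put $\bar\mu=\mathbb E\mu$ and let $\xi\sim\bar\mu$. For every positive probability density $\omega$ and every real $L$,*
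$$
\mathbb E\|\mu-\bar\mu\|_{(\sigma)}\le(a+1)\Big[2\Pr\Big(\log\frac{\varphi_\sigma(\sigma Z)}{\omega(\xi+\sigma Z)}>L\Big)+\sqrt{e^L/M'}\Big]. \tag{6}
$$
*In particular,*
$$
\mathbb E\|\mu-\bar\mu\|_{(\sigma)}\le(a+1)\Big[2e^{-a/(8\sigma^2)}+\sqrt{e^{a/\sigma^2}/M'}\Big]. \tag{7}
$$

*Proof.* Split each $F_i$ according to whether $\varphi_\sigma(x-\xi)>e^L\omega(x)$. The part where this holds has expected $L^1$ norm at most twice the probability in (6).

The other part has mean zero at each $x$. By independence and Jensen's inequality, its variance is at most $e^L\omega(x)\bar\mu_\sigma(x)/M'$. Integrate the square root and use $\int\sqrt{\omega\bar\mu_\sigma}\le1$ to obtain (6).

For (7), take $\omega=\varphi_\sigma$ and $L=a/\sigma^2$. The logarithm in (6) is then $\|\xi\|^2/(2\sigma^2)+\langle\xi,Z\rangle/\sigma$, and the Gaussian tail bound applies. ∎

We also use Girsanov's bound, as in [12]. Suppose two processes have the same starting point, noise $\sqrt a\,dW$, and adapted drifts $b,\hat b$ of at most linear growth in the path. The KL divergence of the first path law from the second is at most $(2a)^{-1}\mathbb E\int\|b-\hat b\|^2$, with the expectation taken along the first process.

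## B. Proof of Theorem 1

### B.1. Proof of Lemma 1

Let $\mathcal J$ be the set of integers in $[d/8,d/5]$. For large $n$, $J=|\mathcal J|\ge d/14$. For $j\in\mathcal J$, let $\mathcal C_j$ be a list of $2^j$ words from $\nu$, with all words independent.

In both cases below, $\mu$ is a mixture of $\nu$ and the uniform laws on these lists, with weight at least $1/2$ on the lists. The weights are independent of the words. Since $(\log2)/8>1/16$, (7) gives (P1).

Define
$$
G=\{x:\|x\|^2\le2.1d\ \text{ and }\ \langle x,\xi\rangle\ge0.9d\text{ for some word }\xi\}.
$$
Every word satisfies $\Pr(\xi+Z\in G)=1-o(1)$. For fixed $x$, Hoeffding's inequality gives
$$
\Pr(x\in G)\le2^{d/5+1}e^{-0.81d/4.2}=e^{-\Omega(n)} .
$$
This proves (P2).

For $h=x/\sigma^2$, write
$$
\Lambda(\xi,h)=\frac{\varphi_\sigma(x-\xi)}{\nu_\sigma(x)}=\prod_{i=1}^d\frac{e^{\xi_ih_i}}{\cosh h_i}.
$$
Then $\mathbb E_{\xi\sim\nu}\Lambda(\xi,h)=1$ for every $h$, and $D_\nu(x,\sigma)=\tanh h$.

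**Case 1: $n\delta^2\le\sqrt{n/K}$.** Draw $j$ uniformly from $\mathcal J$ and let $\mu$ be uniform on $\mathcal C_j$.

The variable $\log\Lambda(\xi,(\xi+\sigma Z)/\sigma^2)$ has the same law for every $\xi\in\{\pm1\}^d$. Its mean $\mathcal I(\sigma)$ is continuous in $\sigma$. For $\sigma\ge1$, it is a $2\sqrt d$-Lipschitz function of $Z$. By Gaussian concentration, each one-sided deviation larger than $w=\sqrt{32dK}$ has probability at most $\eta$.

Set $O=D_\mu$ if $\mathcal I(\sigma)>j\log2-2w$ and some word of $\mathcal C_j$ has $\log\Lambda(\xi,h)\ge\mathcal I(\sigma)-w$. Otherwise set $O=D_\nu$.

Fix $(x,\sigma)$. The event $|\mathcal I(\sigma)-j\log2|\le2w$ has probability $O(w/d)$. If $\mathcal I(\sigma)>j\log2+2w$, Markov's inequality bounds the probability of a qualifying word by $2^je^{w-\mathcal I(\sigma)}\le e^{-w}$. Thus $\Pr(O\ne D_\nu)=O(\sqrt{K/n})$, which is (P3).

For (P4), first consider levels with $\mathcal I(\sigma)>j\log2-2w$. At these levels the oracle errs only if the true word fails to qualify, so $e(\sigma)\le4d\eta$.

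If there are other levels in $[1,4]$, let $\sigma_*$ be the smallest. It depends only on $j$. At all these levels, Lemma A.1 and monotonicity give $e(\sigma)\le2d\|\mu-\nu\|_{(\sigma_*)}$. Apply (6) with $\omega=\nu_{\sigma_*}$ and $L=\mathcal I(\sigma_*)+w$. Altogether,
$$
\mathbb E\sup_\sigma e(\sigma)\le4d\eta+2d(d+1)(2\eta+e^{-w/2})\le n^2\eta\le\delta^2/n^2 .
$$
Markov's inequality proves (P4).

**Case 2: $n\delta^2>\sqrt{n/K}$.** Here $\delta^2\ge n^{-3/4}$. Put
$$
\mu=\frac12\nu+\frac1{2J}\sum_{j\in\mathcal J}\mathrm{Unif}(\mathcal C_j),\qquad a_j=\frac{2^{-j}}J,\qquad\theta=\frac{\delta^2}{500}.
$$
Set $O=D_\mu$ if $a_j\Lambda(\xi,h)\ge\theta$ for some $j$ and some $\xi\in\mathcal C_j$. Otherwise set $O=D_\nu$. Summing a geometric series gives (P3):
$$
\Pr(O\ne D_\nu)\le\mathbb E_\nu\sum_j2^j\mathbf 1\Big\{2^j\le\frac{\Lambda}{\theta J}\Big\}\le\frac2{\theta J}.
$$

For (P4), define
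$$
F(h)=\sum_j\sum_{\xi\in\mathcal C_j}a_j\Lambda(\xi,h)\,\mathbf 1\{a_j\Lambda(\xi,h)<\theta\}\,(\xi-\tanh h).
$$
If no word reaches the cutoff, then $\mu_\sigma(D_\mu-D_\nu)=\nu_\sigma F/2$. Since $\mu_\sigma\ge\nu_\sigma/2$, we obtain $e(\sigma)\le\frac12\mathbb E_{\nu_\sigma}\|F\|^2$.

Fix $h$, and let $\mathbb E_h$ denote expectation under the tilted law $\Lambda(\cdot,h)\nu$. By independence of the words,
$$
\mathbb E\|F-\mathbb EF\|^2\le\frac{4d}J\,\mathbb E_h\sum_ja_j\Lambda\,\mathbf 1\{a_j\Lambda<\theta\}\le\frac{8d\theta}J\le112\theta .
$$
Moreover, $\mathbb EF=\mathbb E_h[(\xi-\tanh h)u(\xi)]$, where $u(\xi)=J^{-1}\#\{j:a_j\Lambda(\xi,h)<\theta\}$.

Under the tilted law, the coordinates are independent, with means $\tanh h_i$ and variances $\operatorname{sech}^2h_i\le1$. Bessel's inequality therefore gives $\|\mathbb EF\|^2\le\operatorname{Var}_hu$. We also have
$$
|u(\xi)-u(\xi')|\le\frac{|\log_2\Lambda(\xi,h)-\log_2\Lambda(\xi',h)|+1}J,
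$$
$$
\operatorname{Var}_h\log\Lambda=\sum_ih_i^2\operatorname{sech}^2h_i\le d .
$$
Taking $\xi'$ to be an independent copy of $\xi$ yields $\operatorname{Var}_hu\le5d/J^2$. For each $\sigma$ and large $n$, it follows that
$$
\mathbb Ee(\sigma)\le56\theta+490/d\le\delta^2/4 .
$$

It remains to make this uniform in $\sigma$. The quantity $\|O-D_\mu\|^2\in[0,4d]$ depends only on $h$. Given the clean word, $h\sim\mathcal N(\xi/\sigma^2,I/\sigma^2)$. Pinsker's inequality for these Gaussians shows that $e$ is $O(d^{3/2})$-Lipschitz on $[1,4]$.

Take a grid of spacing $n^{-3}$. Since $M$ is exponential in $n$, Chebyshev's inequality and a union bound show that the average of $M$ copies is at most $3\delta^2/8$ on the grid, with probability $1-o(1)$. The Lipschitz bound gives (P4). ∎

### B.2. Accuracy of the Oracle

Under noise $\sigma\le4$, the label is decoded incorrectly with probability at most $Me^{-d/128}=e^{-\Omega(n)}$.

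Under noise $\sigma\le40$, each bit is decoded incorrectly with probability at most $e^{-\rho/3200}\le k^{-2}$. For each check, the probability is at most $e^{-9000/3200}\le1/16$. These errors are independent. Hence the true pair $(\ell,b)$ is incompatible with its noisy image with probability at most
$$
\binom kr k^{-2r}+e^{-m/128}\le2\eta . \tag{8}
$$

**Lemma B.1.** *With probability $1-o(1)$ over the instance, the oracle is $\delta$-accurate.*

*Proof.* Let $P^\ell$ be the law of the head given its label. These laws are independent. The head has dimension at most $4d$, and $4/1600<1/256$. Thus (7) gives $\mathbb E\|P-\bar P\|_{(40)}=e^{-\Omega(n)}$.

Next, $p-P\otimes\nu=M^{-1}\sum_\ell P^\ell\otimes(\mu^\ell-\nu)$, so (P1) gives
$$
\mathbb E\|p-P\otimes\nu\|_{(4)}\le n\,\mathbb E\|\mu-\nu\|_{(4)}=e^{-\Omega(n)} .
$$
With probability $1-o(1)$, both norms are at most $\eta$ and the conclusion of (P4) holds. Fix such an instance.

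We first compare the head of the oracle with $D_P$. For $\sigma<40$, their distance is at most $2\sqrt n$ times the posterior probability of an incompatible pair. By (8), their mean squared distance is at most $8n\eta$. For $\sigma\ge40$, Lemma A.1 bounds it by $2n\eta$.

If $\sigma\ge4$, Lemma A.1 also shows that $(D_P,D_\nu)$ is within mean squared distance $2n\eta$ of $D_p$. The total squared error is therefore $O(n\eta)$.

Now let $\sigma<4$, and let $\ell$ be the true label. The denoiser $D_p$ is the conditional expectation of $(D_{P^\ell},D_{\mu^\ell})$ given the noisy image. By Jensen's inequality, it suffices to compare the oracle with this pair. The payload contributes at most $\delta^2/2+4d\Pr(\hat\ell\ne\ell)$.

For the head, $D_P$ is the best approximation to $D_{P^\ell}$ by a function of the noisy head. Comparing it with $D_{P^{\hat\ell}}$ gives
$$
\mathbb E\|D_P-D_{P^\ell}\|^2\le4n\Pr(\hat\ell\ne\ell).
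$$
The total squared error is at most $\delta^2/2+O(n\eta)\le\delta^2$. ∎

### B.3. A Test That the Solver Fails

Let $\mathcal E$ be the set of $x$ such that, for $\ell=\hat\ell(x)$:

- some pair $(\ell,b)$ is compatible with $x$;
- $\hat b_{j_\ell}(x)=-s_\ell$;
- $x''\in G^\ell$.

Given the true label, the bits and the payload are independent. By (P2), the decoding bounds and $k\ge200$, every instance satisfies
$$
p_1(\mathcal E)\ge0.245-k^{-2}-2\eta-e^{-\Omega(n)}\ge0.24 . \tag{9}
$$

**Lemma B.2.** *Averaged over the instance, the solver's output lies in $\mathcal E$ with probability at most $0.01+o(1)$.*

*Proof.* The labels of the $n^{10}$ initial draws are uniform and independent of the instance. They are distinct with probability $1-o(1)$. Condition on distinct values and call these labels *used*.

For a used label $\ell$, let $b^\ell$ be the bit string of its initial draw. Because $s_\ell$ is uniform, $b^\ell$ is uniform and independent of $j_\ell$, and $s_\ell=b^\ell_{j_\ell}$. The oracle does not involve the pairs $(j_\ell,s_\ell)$. We may therefore draw the indices $j_\ell$ of the used labels after the solver has finished.

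*A restricted run.* Count the output as one more query, which needs no answer. For each used label, maintain a set $U_\ell\subset[k]$, initially empty. At a query $x$, put
$$
W_\ell=\{j\notin U_\ell:\hat b_j(x)\ne b^\ell_j\}.
$$
If $|W_\ell|\le3rm$, call the query *near* $\ell$ and add $W_\ell$ to $U_\ell$. Otherwise call it *far* from $\ell$ and leave $U_\ell$ unchanged. By (4), we always have $|U_\ell|\le k/200$.

Answer queries as the real oracle does, with two changes. If the query is far from a used label $\ell$, treat all pairs $(\ell,b)$ as incompatible. If $\hat\ell(x)$ is unused, return $D_\nu$ on the payload.

Give the real and restricted runs the same randomness. They agree unless one of the following occurs in the restricted run:

- (B1) a query is far from a used label $\ell$ but compatible with some $(\ell,b)$;
- (B2) a query with $\sigma<4$ has an unused label $\hat\ell$, and $O^{\hat\ell}(x'',\sigma)\ne D_\nu(x'',\sigma)$.

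*Bound on (B2).* The restricted run is independent of the triples of the unused labels. By (P3) and (3), (B2) has probability at most $N\beta\le1/200$ when $c$ is small.

*Bound on (B1).* Reveal the tables of the used labels only as the restricted run reads them. An entry $f^\ell_i(b_{S_i})$ is read only if $b=b^\ell$, or if $d_H(b,\hat b(x))<r$ for a query $x$ near $\ell$. After such a query, $\hat b(x)$ agrees with $b^\ell$ outside $U_\ell$. Since $U_\ell$ only grows, the following invariant holds:

> The argument of every entry of $f^\ell_i$ read so far differs from $b^\ell$ in fewer than $r$ positions of $S_i\setminus U_\ell$.

Consider a query $x$ far from $\ell$. Call a check $i$ *heavy* if $|W_\ell\cap S_i|\ge2r$. The other checks cover at most $2rm$ elements of $W_\ell$. If at most $m/2$ checks were heavy, (5) would give $|W_\ell|\le2rm+m\le3rm$. Hence more than $m/2$ checks are heavy.

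Fix $b$ with $d_H(b,\hat b(x))<r$. For each heavy $i$, the string $b$ differs from $b^\ell$ in more than $r$ positions of $S_i\setminus U_\ell$. By the invariant, $f_i^\ell(b_{S_i})$ has not been read. Given the history, these entries are independent uniform signs.

Compatibility requires at most $m/8$ of them to disagree with $\hat f(x)$. By Hoeffding's inequality, this has probability at most $e^{-m/16}\le e^{-32K}$. There are at most $k^r\le e^{5K}$ choices of $b$, so
$$
\Pr(\mathrm{B1})\le(N+1)\,n^{10}e^{-27K}=o(1).
$$

*The output.* Suppose the restricted output $x$ lies in $\mathcal E$ and (B1) does not occur. Put $\ell=\hat\ell(x)$.

If $\ell$ is unused, then $x''\in G^\ell$. By independence and (P2), this case has probability $e^{-\Omega(n)}$.

If $\ell$ is used, compatibility forces $x$ to be near $\ell$. Since $\hat b_{j_\ell}(x)\ne b^\ell_{j_\ell}$, the final set $U_\ell$ contains $j_\ell$. The stuck indices are uniform and independent of the run, so this case has probability at most $1/200$.

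Adding these bounds proves the lemma. ∎

By Lemmas B.1 and B.2, some instance has a $\delta$-accurate oracle and gives the output probability at most $0.02$ of lying in $\mathcal E$. By (9), its TV error is at least $0.22$. This proves Theorem 1. ∎

## C. Proof of Theorem 2

Clip $\widehat D$ to $[-1,1]^n$, which cannot increase its error. Write
$$
\chi=e^{\varepsilon_0},\qquad\pi_t=p*\varphi_{\sqrt t},\qquad \pi^0_t=q*\varphi_{\sqrt t},\qquad s_t=\nabla\log\pi_t .
$$
Let $\|\cdot\|_t$ be the $L^2(\pi_t)$ norm, with the Frobenius norm for matrices. By (1), the estimate $\hat s_t(x)=(\widehat D(x,\sqrt t)-x)/t$ satisfies $\|\hat s_t-s_t\|_t\le\delta$. The symbol $\mathbb E_t$ denotes the average over $t\in[1,1+\kappa]$.

### C.1. Forward Diffusion

Using the coupling (2), put $\zeta=x_0-\tilde x_0$ and define the transport field
$$
\psi_t(x)=-\frac1{\pi_t(x)}\int_0^1\mathbb E\big[\zeta\,\varphi_{\sqrt t}(x-\tilde x_0-u\zeta)\big]\,du .
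$$
The fundamental theorem of calculus gives
$$
\pi_t^0-\pi_t=\operatorname{div}(\pi_t\psi_t). \tag{10}
$$

**Lemma C.1.** *For $t\ge1$, we have $\|\pi_t^0/\pi_t\|_t^2\le\chi$ and $\|\psi_t\|_t\le\chi$. Moreover,*
$$
\mathbb E_t\|\nabla\psi_t\|_t^2\le\chi^2/\kappa,\qquad\mathbb E_t\|\nabla s_t\|_t^2\le n/\kappa .
$$

*Proof.* We have $\int\varphi_{\sqrt t}(x-z)^2/\varphi_{\sqrt t}(x)\,dx=e^{\|z\|^2/t}$. Cauchy–Schwarz over the coupling therefore gives $\|\pi^0_t/\pi_t\|_t^2\le\chi$ and $\|\psi_t\|_t^2\le\varepsilon_0e^{\varepsilon_0}\le\chi^2$. Also $s_1(X+Z)=-\mathbb E[Z\mid X+Z]$, so $\|s_1\|_1^2\le n$.

For $a_t=\psi_t$ or $a_t=s_t$, both $\pi_t$ and $\pi_ta_t$ solve the heat equation $\partial_t=\frac12\Delta$. Direct differentiation gives
$$
\big(\partial_t-\tfrac12\Delta\big)\big(\pi_t\|a_t\|^2\big)=-\pi_t\|\nabla a_t\|_F^2 .
$$
Since the coupling has bounded support, $a_t$ and its derivatives grow at most exponentially, while $\pi_t$ has Gaussian tails. Integrating in $x$ and $t$ yields $\int_1^{1+\kappa}\|\nabla a_t\|_t^2\,dt\le\|a_1\|_1^2$. ∎

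### C.2. Corrector

Set
$$
\gamma=\kappa^{-1/2},\qquad T=10^4\chi^2\gamma,\qquad\delta_0=10^{-4}\chi^{-3/2},\qquad h=\delta_0\sqrt{\kappa/n}.
$$
The hypothesis of Theorem 2 gives $\delta\le\delta_0$. Consider the dynamics
$$
dx_\tau=v_\tau\,d\tau,\qquad dv_\tau=(s_t(x_\tau)-\gamma v_\tau)\,d\tau+\sqrt{2\gamma}\,dW_\tau, \tag{11}
$$
started from $\pi^0_t\otimes\mathcal N(0,I)$ and stopped at an independent uniform time in $[0,T]$. The law $\Pi=\pi_t\otimes\mathcal N(0,I)$ is stationary for (11).

The algorithm replaces $s_t(x_\tau)$ by $\hat s_t(x_{\underline\tau})$, where $\underline\tau=h\lfloor\tau/h\rfloor$. Each step is then an explicit Gaussian transition. The number of queries is at most
$$
\lceil T/h\rceil=\lceil10^8\chi^{7/2}\sqrt n/\kappa\rceil . \tag{12}
$$

**Lemma C.2.** *The TV distance between the corrector's output law and $\pi_t$, averaged over $t$, is at most $0.02$.*

*Proof. Exact dynamics.* Fix $t$ and write $s=s_t$ and $\psi=\psi_t$. Inner products and norms of functions are taken in $L^2(\Pi)$. For $f\in C_c^\infty(\mathbb R^n)$ with $|f|\le1$, let $u_\tau(x,v)=\mathbb E_{x,v}f(x_\tau)$.

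All derivatives of $s$ of positive order are bounded, so $u_\tau$ has bounded spatial derivatives for $\tau\le T$. This justifies the integrations by parts below.

The generator of (11) and its adjoint are
$$
\mathcal G=v\cdot\nabla_x+s\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v),
$$
$$
\mathcal G^*=-v\cdot\nabla_x-s\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v).
$$
Since $\frac d{d\tau}\|u_\tau\|^2=-2\gamma\|\nabla_vu_\tau\|^2$, we have
$$
\int_0^T\|\nabla_vu_\tau\|^2d\tau\le\frac1{2\gamma}. \tag{13}
$$

Put $\phi=v\cdot\psi$ and $R=(\nabla\psi)v+\gamma\psi$. Then $\|\phi\|=\|\psi\|$ and $\|R\|^2=\|\nabla\psi\|^2+\gamma^2\|\psi\|^2$. By (10),
$$
\frac{\pi^0_t}{\pi_t}-1=\operatorname{div}\psi+s\cdot\psi=-\mathcal G^*\phi-(v\cdot R-\operatorname{div}_vR).
$$
Pair this identity with $u_\tau$ and integrate by parts in $v$:
$$
\mathbb Ef(x_\tau)-\int f\,d\pi_t=-\frac d{d\tau}\langle\phi,u_\tau\rangle-\langle R,\nabla_vu_\tau\rangle .
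$$
Average over $\tau$, use (13), and take half the supremum over $f$. The stopped position is within TV distance
$$
\frac{\|\psi\|}T+\frac{\|R\|}{2\sqrt{2\gamma T}}
$$
of $\pi_t$. Lemma C.1 gives $\mathbb E_t\|R\|^2\le2\gamma^2\chi^2$. The average of this distance is therefore at most $10^{-4}+0.005<0.01$.

*Discretization.* Let $\mathcal K(x,v)$ be the KL divergence of the exact path law from the discretized one, both started at $(x,v)$. We have
$$
s(x_\tau)-s(x_{\underline\tau})=\int_{\underline\tau}^\tau\nabla s(x_u)v_u\,du .
$$
Under the stationary start, this difference has mean square at most $h^2\|\nabla s\|^2$. Girsanov's bound, applied to the velocity, gives
$$
\mathbb E_\Pi\mathcal K\le\frac T{2\gamma}\big(\delta^2+h^2\|\nabla s\|^2\big).
$$
By Pinsker's inequality, Cauchy–Schwarz and Lemma C.1, the TV distance under the actual start is at most $\sqrt{\chi\,\mathbb E_\Pi\mathcal K/2}$. Its average over $t$ is at most
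$$
\tfrac12\sqrt{10^4\chi^3(\delta^2+h^2n/\kappa)}\le\tfrac12\sqrt{2\cdot10^{-4}}<0.01 .
$$
Adding the two errors proves the lemma. ∎

### C.3. Reverse Diffusion

By Lemma C.2, it suffices to turn an exact sample $Y=X+\sqrt t\,Z$ into a sample within TV distance $0.05$ of $p_1$.

Put $\lambda=1-1/t\le\kappa$. For $0\le u\le1$, let $V_u=u\sqrt\lambda X+W_u$, with a fresh Brownian motion $W$. Then $Y/t+\sqrt\lambda V_1\sim p_1$, so it is enough to sample $V_1$ given $Y$.

With $1/t_u=1/t+\lambda u$, the conditional mean is
$$
m_u=\mathbb E[\sqrt\lambda X\mid Y,V_u]=\sqrt\lambda\,D_p\big(t_u(Y/t+\sqrt\lambda V_u),\sqrt{t_u}\big).
$$
The first argument has law $\pi_{t_u}$, and $t_u\in[1,2]$. One oracle call therefore gives an estimate $\hat m_u$ with
$$
\mathbb E\|\hat m_u-m_u\|^2\le2\kappa\delta^2 . \tag{14}
$$

**First bound.** Given $Y$, the process $V$ solves $dV_u=m_u\,du+d\widetilde W_u$ in its own filtration. The drift is a martingale with $\mathbb E\|m_1\|^2\le\kappa n$.

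As in [13], use $B$ equal Euler steps with the estimated drift. Girsanov's bound, orthogonality of martingale increments and (14) bound the KL divergence, averaged over $Y$, by
$$
\frac{\kappa n}{2B}+\kappa\delta^2 .
$$
For $B=\lceil200\kappa n\rceil$, this is at most $0.005$, so the TV error is at most $0.05$. Taking $\kappa=n^{-1/4}$ and adding (12) gives $O(\chi^{7/2}n^{3/4})$ queries.

**Second bound.** Apply Theorem 0 to the law of $\sqrt\lambda X$ given $Y$. It is supported on $[-1,1]^n$, and its unit Gaussian smoothing is the law of $V_1$ given $Y$.

Its score at variance $w$, evaluated at $wV_{1/w}$, is $m_{1/w}/w-V_{1/w}$. By (14), $\mathbb E_Ye_i^2\le2\kappa\delta^2/w_i^2$. On the geometric grid, $\sum_i(w_{i+1}-w_i)/w_i^2\le2$. The averaged KL divergence is thus at most
$$
\frac1{400}+\frac{4C\kappa n\delta^2}{B}.
$$
Take $\kappa=\min\{1,n^{-1/4}/\delta\}$ and $B=\max\{\sqrt n,1600C\kappa n\delta^2\}$. For large $n$ we have $B\le n$, and the TV error is again at most $0.05$.

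Both $B$ and $\sqrt n/\kappa$ are $O(\sqrt n+n^{3/4}\delta)$. Adding (12) to the $O(B\log^{39}n)$ queries of this stage proves Theorem 2. ∎
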